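\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\renewcommand{\cite}{\citet}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Floc}{F^{\mathrm{loc}}_c}
\newcommand{\Fgr}{F^{\mathrm{gr}}_c}

\begin{document}

\title[Optimal large deviations of local algorithms]{The Optimal Large Deviation Rate of Local Algorithms for Independent Sets in Erd\H{o}s--R\'enyi Graphs of Large Mean Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Large Deviations, Local Algorithms, Greedy Exploration, Independent Sets, Erd\H{o}s--R\'enyi Graphs}

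\begin{abstract}
The greedy exploration of $G(N,c/N)$ exceeds its typical density with an exponentially small probability, whose rate is known. We ask whether a local algorithm can be luckier. For rules of arbitrary finite radius that do not depend on $N$, and in the limit $N\to\infty$ followed by $c\to\infty$, we determine the best rate for producing an independent set of density $s$. The error is $o(\log^2c/c)$, uniformly in $\log c/c\le s\le 1/2$. At $s=\kappa\log c/c$ with $\kappa>1$ fixed, the best rate is $(1+o(1))(\kappa-1)^2\log^2c/(2c)$, the same as that of the greedy algorithm. For $1<\kappa<2$ we deduce that, on a typical graph and to leading order in the exponent, no such rule needs fewer restarts than the greedy algorithm. At $s=c^{-\beta}$ with $0<\beta<1$, the best rate exceeds the first moment rate by $((\beta-\frac12)_++o(1))\log^2c/c$, and the greedy algorithm is no longer optimal at this precision.
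\end{abstract}

\maketitle

\section{Introduction}

Take an Erd\H{o}s--R\'enyi graph $G=G(N,c/N)$. The greedy exploration picks an unexplored vertex uniformly, activates it, blocks its unexplored neighbors, and continues until no vertex is left. The active vertices form an independent set of size $T_N^*$, and $T_N^*/N$ converges to $T^*=\log(1+c)/c$. For large $c$ this is half the density of a maximum independent set \citep{Frieze}.

A run of the algorithm may be lucky. \cite{Pittel} gave exponential bounds for $\PP(T_N^*\ge sN)$. \cite{BGJM} proved a large deviation principle for the whole exploration and deduced the exact rate, and \cite{Kolesnik} put this rate in closed form. Such rates measure what can be gained by restarting an algorithm many times, a point of view developed by \cite{MZ}.

\cite{BGJM} regard the greedy exploration as the simplest local algorithm, and they evaluate its rate at the known bounds for the independence number in order to learn about the landscape of independent sets. This raises a question that, as far as we know, has not been considered. Does the rate describe the landscape, or only one algorithm? In other words, \emph{what is the smallest large deviation rate that a local algorithm can have?}

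The corresponding question for typical behavior is settled. After \cite{GS} showed that local algorithms are not optimal, \cite{RV} proved that they typically reach density at most $(1+o(1))\log c/c$. \cite{Wein} and \cite{HS} extended this barrier to low-degree polynomials. Concentration inequalities turn the theorem of \cite{RV} into a tail bound, but that bound deteriorates as the radius grows. The closest result on exponents is due to \cite{GKW} and concerns the different class of online algorithms with limited look-ahead. They bound the rate at density $\kappa\log c/c$ from below by $\frac1{64}\min\{(\kappa-1)^2,1\}\log^2c/c$.

In this article we answer the question for large $c$, with sharp constants and uniformly in the radius. At density $\kappa\log c/c$, for every fixed $\kappa>1$, the best local rate and the greedy rate are both asymptotic to $\frac12(\kappa-1)^2\log^2c/c$. At higher densities the leading term of both is the first moment rate. We also find the correction of order $\log^2c/c$ to that term. It separates the greedy algorithm from the best local one, and for the latter it vanishes from density $c^{-1/2}$ on.

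The barriers for local and low-degree algorithms cited above use the stability of the output under small changes of the input. Stability cannot give our bound: we exhibit a $3$-Lipschitz map that reaches density $2\log c/c$ at rate $o(\log^2c/c)$. We use locality in another way. We run the algorithm slowly, revealing only the information that it has propagated, and stop when a prescribed part of its output has become predictable. At that time the graph is still a colored configuration model. The main inequality compares one independent set in this model with $k$ conditionally independent copies of it, which can be counted without any conditioning.

Several ingredients have precedents. Colored configuration models were used for large deviations by \cite{BC}, and conditioning on the past of an iteration follows \cite{Bolthausen}. The first moment of $k$-tuples at an intermediate overlap is the method of \cite{RV}. \cite{Subag} uses many replicas to bound a restricted free energy, and \cite{GKW} use a stopping time adapted to the algorithm.

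Section~\ref{sec:main} states the main theorem and derives its consequences for the greedy exploration. Section~\ref{sec:proof} proves it in five steps.

\section{Main Results}\label{sec:main}

We first define the class of algorithms and state the optimal rate. We then compare it with the greedy rate.

\subsection{Local algorithms}

Give the vertices of $G$ independent uniform labels $\omega_v\in[0,1]$, independent of $G$.

\begin{definition}
A \emph{local algorithm} $A$ consists of a radius $R\ge1$ and a measurable, isomorphism-invariant map $f$ from finite rooted labeled graphs to $\{0,1\}$. Both may depend on $c$ and on the target density, but not on $N$. The output $A(G)$ is the set of vertices whose labeled ball of radius $R$ is mapped to $1$. We say that $A$ \emph{reaches} $s$ if $A(G)$ is independent and $|A(G)|\ge sN$.
\end{definition}

The greedy exploration does not have bounded radius, so we treat it separately. The two rates to be compared are
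\begin{align*}
\Floc(s)&=\inf_A\,\liminf_{N}\,-\frac1N\log\PP(A\text{ reaches }s),\\
\Fgr(s)&=\lim_N\,-\frac1N\log\PP(T_N^*\ge sN).
\end{align*}

We write $H$ for entropy and $D(\cdot\|\cdot)$ for relative entropy, identifying a number in $[0,1]$ with its Bernoulli law. Throughout,
\[
L=\log c,\qquad u=\frac{L^2}{c},\qquad \beta=\beta(s)=\frac{\log(1/s)}{L},\qquad \Lambda(s)=\frac{cs^2}{2}-H(s).
\]
Thus $s=c^{-\beta}$, and the expected number of independent sets of size $sN$ is $e^{-N\Lambda(s)+o(N)}$. The symbol $o(N)$ refers to $N\to\infty$ with the other parameters fixed. The symbols $o(u)$ and $o_c(1)$ refer to $c\to\infty$, and $N$ is always large in terms of $c$.

\subsection{The optimal rate}

\begin{theorem}[Optimal local rate]\label{thm:main}
As $c\to\infty$, uniformly in $s\in[L/c,1/2]$,
\begin{equation}\label{eq:main}
\Floc(s)=\Lambda(s)+\Bigl(\beta-\frac12\Bigr)_+u+o(u).
\end{equation}
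The same holds with $\limsup$ in place of $\liminf$ in the definition of $\Floc$.
\end{theorem}

The proof occupies Section~\ref{sec:proof}. By Markov's inequality, no algorithm of any kind has a rate below $\Lambda(s)$. So for $s\ge c^{-1/2}$ local algorithms are optimal among all algorithms, up to $o(u)$. The scale $c^{-1/2}$ is familiar as the threshold for the typical recovery of a hidden set by local algorithms, see \cite{DM}.

The second term of \eqref{eq:main} has a heuristic explanation, which is not used in the proof. Plant an independent set $I$ of size $sN$, and suppose that the first $xN$ active vertices lie in $I$. About $e^{-cx}N$ vertices have no active neighbor, so the next guess falls in $I$ with probability about $se^{cx}$. The cost of guessing correctly up to $x=tL/c$ is therefore $(\beta t-t^2/2)u$. The greedy algorithm has to keep guessing until $t=\beta$. But at $t=(2\beta-1)_+$ the rest of $I$ can already be recognized from the degrees in the unexplored graph. Theorem~\ref{thm:main} says that no local rule does better than this.

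\subsection{Comparison with the greedy exploration}

\begin{theorem}\label{thm:greedy}
As $c\to\infty$, uniformly in $s\in(T^*,1/2]$,
\begin{equation}\label{eq:gap}
\Fgr(s)-\Floc(s)=\tfrac12\min\{\beta,1-\beta\}^2\,u+o(u).
\end{equation}
For every fixed $\kappa>1$, both $\Fgr(\kappa L/c)$ and $\Floc(\kappa L/c)$ equal $\frac12(\kappa-1)^2u+o(u)$.
\end{theorem}

\begin{proof}
At $s=\kappa L/c$ we have $\beta=1-o_c(1)$ and $\Lambda(s)=(\kappa^2/2-\kappa)u+o(u)$. By Theorem~\ref{thm:main}, both statements therefore follow from
\begin{equation}\label{eq:Fgr}
\Fgr(s)=\Lambda(s)+\beta^2u/2+o(u).
\end{equation}

Run the greedy algorithm by scanning the vertices in random order. After $i$ activations, the wait for the next one is geometric with parameter $(1-c/N)^i$. The event $T^*_N\ge sN$ says that the first $\lceil sN\rceil$ of these independent waits add up to at most $N$. The G\"artner--Ellis theorem \citep{DZ} gives the known rate in the form
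\[
\Fgr(s)=\frac{cs^2}2+\sup_{0<z<1}\Bigl\{(1-s)\log z+\int_0^s\log(1-z+ze^{-cx})\,dx\Bigr\},
\]
where the expression in braces is concave in $\log z$. With $y=\log(z/(1-z))$, this reads
\[
\Fgr(s)-\Lambda(s)=\sup_y\Bigl\{\frac{\varphi(y)}c-D(s\|1-z)\Bigr\},\qquad \varphi(y)=\int_0^{cs}\log(1+e^{y-x})\,dx .
\]
The relative entropy vanishes at $y_0=\log((1-s)/s)$. Since $0\le y_0\le L\le cs$, we have $\varphi(y_0)=y_0^2/2+O(1)=\beta^2L^2/2+O(L)$. This proves the lower bound in \eqref{eq:Fgr}.

As $\varphi$ is increasing, only $y\ge y_0$ matters for the upper bound. There,
\[
\varphi'(y)\le\min\{cs,y+1\},\qquad D(s\|1-z)\ge s\log\frac{s}{1-z}-s\ge s(y-y_0-2).
\]
If $cs\le L^{3/2}$, the supremum exceeds the value at $y_0$ by at most $2s=o(u)$. Otherwise, for large $c$, the value at $y_0+3$ is smaller than the value at $y_0$. By concavity we may then restrict to $y\le y_0+3$, where $\varphi(y)\le\varphi(y_0)+O(L)$.
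\end{proof}

\subsection{On the number of restarts}

The rates above average over the graph. When an algorithm is restarted, the graph stays fixed, and the expected number of runs is the inverse of the conditional probability of success.

\begin{corollary}\label{cor:restart}
Fix $1<\kappa<2$ and $\varepsilon>0$, let $c\ge c_0(\kappa,\varepsilon)$, and put $s=\kappa L/c$. For every local algorithm $A$, with probability tending to one as $N\to\infty$,
\begin{align*}
\PP(A\text{ reaches }s\mid G)&\le\exp\{-((\kappa-1)^2/2-\varepsilon)uN\},\\
\PP(T_N^*\ge sN\mid G)&\ge\exp\{-((\kappa-1)^2/2+\varepsilon)uN\}.
\end{align*}
\end{corollary}

\begin{proof}
The first bound follows from Theorem~\ref{thm:greedy} and Markov's inequality.

For the second, put $\ell=\lceil sN\rceil$. We first count the independent $\ell$-sets; sharper counts are in \cite{CE}. By \cite{Frieze}, the independence number of $G(n,d/n)$ is $(2+o_d(1))n\log d/d$ with high probability. Fix $0<a<1-\kappa/2$. For large $c$, a uniformly random set of $\lfloor c^{-a}N\rfloor$ vertices then contains an independent $\ell$-set with high probability. It contains a given $\ell$-set with probability at most $c^{-a\ell}$. Hence, with high probability, $G$ has at least $\frac12e^{a\kappa uN}$ independent $\ell$-sets.

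A given set of $i$ vertices has more than $U_i=N\max\{e^{2-ci/N},3u\}$ non-neighbors outside it with probability at most $e^{-3uN}$, by the Chernoff bound. There are at most $e^{2uN}$ sets of size at most $\ell$, so with high probability this happens for none of them. On such a graph, the first $\ell$ active vertices form a given independent $\ell$-set with probability at least
\[
\frac{\ell!}{\prod_{i<\ell}U_i}\ge\exp\Bigl\{-\sum_{i<\ell}\bigl[(L-ci/N)_++O(\log L)\bigr]\Bigr\}=e^{-(1/2+o_c(1))uN}.
\]
Sum over the independent $\ell$-sets and take $a$ close to $1-\kappa/2$.
\end{proof}

\subsection{On the role of locality}

At density $2L/c$, every local algorithm has rate at least $u/2-o(u)$. This is false for maps that are only assumed to be stable.

\begin{proposition}\label{prop:lip}
For $\varepsilon>0$ and $c\ge c_0(\varepsilon)$, there are maps $A_N$ that assign an independent set to each graph on $[N]$ and have the following properties. Changing one edge changes the output in at most three vertices, and $\PP(|A_N(G)|\ge2LN/c)\ge e^{-\varepsilon uN}$ for large $N$.
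\end{proposition}

\begin{proof}
Let $\kappa=2+\sigma$ with $\sigma>0$ small, and $\ell=\lceil\kappa LN/c\rceil$. Take a maximal family $\mathcal C$ of $\ell$-sets whose pairwise intersections have size at most $2LN/c$. Each member excludes at most $e^{(\sigma+o_c(1))uN}$ sets, so $|\mathcal C|\ge e^{(2-o_c(1))uN}$. Put $d_0=\lfloor\delta uN\rfloor$. Let $\mathcal G$ be the set of graphs in which one member of $\mathcal C$ is independent and every other member spans more than $2d_0$ edges.

Condition on $I\in\mathcal C$ being independent. At most $e^{(\kappa-x+o_c(1))uN}$ members meet $I$ in $xLN/c$ vertices. Each of them spans a binomial number of edges with mean $\frac12(\kappa^2-x^2)uN+o(N)$. We have $\kappa-x-\frac12(\kappa^2-x^2)\le-\sigma$ for $0\le x\le2$. So if $\delta=\delta(\sigma)$ is small, a union bound shows that $G\in\mathcal G$ with high conditional probability. Summing over $I$,
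\[
\PP(G\in\mathcal G)\ge e^{-(\kappa^2/2-2+o_c(1))uN}\ge e^{-\varepsilon uN}.
\]

Let $\Gamma$ be a graph at edge distance $t$ from $\mathcal G$. If $t\ge d_0$, output the empty set. Otherwise all graphs of $\mathcal G$ within distance $d_0$ of $\Gamma$ have the same independent member $I$. Among the first $\lceil(1-t/d_0)\ell\rceil$ vertices of $I$, output those that have no $\Gamma$-neighbor in $I$. For large $c$ we have $\ell\le d_0$. One edge then changes the initial segment by at most one vertex, and the neighbor condition for at most two.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The first four steps bound the rate of an arbitrary local algorithm from below, and the fifth attains the bound.

\medskip
\noindent\textbf{Step 1.} \emph{Reduce to finitely many local views.} This replaces the algorithm by a property of the graph.

\smallskip
\noindent\textbf{Step 2.} \emph{Reveal the views slowly, and stop when a prescribed part of the independent set is predictable.}

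\smallskip
\noindent\textbf{Step 3.} \emph{Compare one independent set with $k$ replicas,} conditionally on what has been revealed.

\smallskip
\noindent\textbf{Step 4.} \emph{Count the replicas without conditioning.}

\smallskip
\noindent\textbf{Step 5.} \emph{Construct an optimal algorithm.}

\subsection{Step 1: Reduction to finitely many views}

Fix integers $R,\Delta,n$ and a partition $V_1,\dots,V_n$ of $[N]$. The vertices of $V_i$ have \emph{color} $i$. A graph on $[N]$ is \emph{admissible} if its degrees are at most $\Delta$, it has no cycle of length at most $2R+1$, and no edge joins two vertices of the same color. The \emph{view} of a vertex is the isomorphism class of its colored ball of radius $R$, which is a rooted tree. A set of vertices is \emph{visible} if membership in it is a function of the view.

\begin{proposition}\label{prop:reduce}
Fix $c,\delta,K>0$ and a local algorithm $A$ of radius $R$. There are $n$ and $\Delta$ such that, with $V_i=\{v:\lceil n\omega_v\rceil=i\}$, the following holds outside an event of probability $O(e^{-KN})$. Every $V_i$ has at most $\delta N$ vertices, an admissible graph $\Gamma$ is obtained from $G$ by deleting at most $\delta N$ edges, and $A(G)$ differs in at most $\delta N$ vertices from a visible set of $\Gamma$.
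\end{proposition}

\begin{proof}
We discard a bounded number of events of probability at most $e^{-KN}$. For each $x>0$ there is $y>0$ such that every set of at most $yN$ vertices meets at most $xN$ edges, because the contrary has probability at most $2^N(ecy/x)^{xN}$. Applying this $R$ times gives $\delta_1\in(0,\delta/2)$ such that deleting at most $\delta_1N$ edges from $G$, or from a subgraph of $G$, changes at most $\delta N/3$ balls of radius $R$.

We may assume that $G$ has at most $CN$ edges, with $C=C(c,K)$, and hence at most $2CN/\Delta$ vertices of degree above $\Delta$. The probability that $G$ has $j$ vertex-disjoint cycles of length at most $2R+1$ is at most $\lambda^j/j!$, with $\lambda=\lambda(c,R)$. So, for any fixed $y>0$, we may assume that some set of at most $yN$ vertices meets all these cycles. Delete the edges at this set and at the vertices of degree above $\Delta$. For small $y$ and large $\Delta$, at most $\delta_1N$ edges are deleted. The remaining graph $G_1$ does not depend on the labels.

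There are finitely many rooted trees of depth at most $R$ and degrees at most $\Delta$. On each, let $f_n$ be the indicator that the conditional mean of $f$ given the colors is at least $1/2$. By martingale convergence, $f_n\ne f$ has probability at most $\zeta_n$ on each tree, where $\zeta_n\to0$ along powers of two. Let $X$ be the number of balls of $G_1$ on which $f_n\neq f$. The vertices can be divided into $Q=Q(\Delta,R)$ groups so that the balls in each group are disjoint. H\"older's inequality gives $\E[e^{tX}\mid G]\le(1+\zeta_ne^{Qt})^N$. With $t=3(K+1)/\delta$ and $n$ large, we may thus assume that $X\le\delta N/3$.

Finally, for large $n$, Chernoff bounds allow us to assume that each $V_i$ contains an arbitrarily small fraction of the vertices, and then that at most $\delta_1N$ edges join equal colors. Delete these edges from $G_1$ to obtain $\Gamma$. The set selected by $f_n$ in $\Gamma$ is visible, and it differs from $A(G)$ in at most $3\cdot\delta N/3$ vertices.
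\end{proof}

For a fixed partition and $sN$ an integer, let $\mathcal B(s)$ be the set of admissible graphs that have an independent set $I$ of size $sN$ and a visible set $U$ with $|I\triangle U|\le\delta N$. Steps 2 to 4 prove the next estimate.

\begin{proposition}\label{prop:count}
Let $0<\varepsilon<1/10$, $c\ge c_0(\varepsilon)$ and $0<\delta\le\varepsilon L/(4c)$. For all $R,\Delta,n$,
\[
\PP(G\in\mathcal B(s))\le\exp\bigl\{-N\bigl[\Lambda(s)+(\beta-\tfrac12)_+u-3\varepsilon u\bigr]+o(N)\bigr\},
\]
uniformly in $s\in[L/c,1]$ and in partitions with parts of size at most $\delta N$.
\end{proposition}

\begin{proof}[Proof of the lower bound in \eqref{eq:main}, given Proposition~\ref{prop:count}]
Apply Proposition~\ref{prop:reduce} with $K=c$, which exceeds the right side of \eqref{eq:main}. If $A$ reaches $s$ outside the exceptional event, then $G$ is obtained by adding at most $\delta N$ edges to a graph of $\mathcal B(s')$, for some $s'\ge s$. The partition is independent of $G$, so we may condition on it. Adding an edge multiplies the probability of a graph by $c/(N-c)$. The added edges therefore contribute a factor of at most
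\[
\sum_{j\le\delta N}\frac{(cN)^j}{j!}\le\Bigl(\frac{ec}\delta\Bigr)^{\delta N}\le e^{\varepsilon uN},
\]
if $\delta$ is small in terms of $c$ and $\varepsilon$. On $[L/c,1)$ we have $\Lambda'\ge\log L$, while the derivative of $\beta u$ is at least $-1$. So $\Lambda+(\beta-\frac12)_+u$ is increasing. Summing over the at most $N$ values of $s'$ shows that the rate of $A$ is at least $\Lambda(s)+(\beta-\frac12)_+u-4\varepsilon u$. The threshold $c_0(\varepsilon)$ does not depend on $A$ or on $s$.
\end{proof}

\subsection{Step 2: A slow exploration and its stopping time}

Put $\gamma=2\beta-1$. If $\gamma\le4\varepsilon$, Proposition~\ref{prop:count} follows from the first moment bound. We therefore assume that $4\varepsilon<\gamma<1$, so that $s<c^{-1/2}$. Fix an integer $k\ge27\varepsilon^{-9}$, and let $\eta=\eta(k)$ be given by Proposition~\ref{prop:coupling} below. Neither depends on $c$.

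Let $G^*$ be the multigraph in which the pairs of distinct vertices have independent Poisson$(c/N)$ multiplicities. For admissible $\Gamma$ we have $\PP(G=\Gamma)=O(\PP(G^*=\Gamma))$, so it suffices to bound $\PP(G^*\in\mathcal B(s))$.

\subsubsection{Operations}
We sort edges into named \emph{classes} by three operations.
\begin{itemize}
\item \emph{Disclose} a color $i$. No edge is affected.
\item \emph{Expose} a pair of colors $i<j$, after all colors have been disclosed. The edges between $V_i$ and $V_j$ form a new class. Their \emph{left} endpoints are those in $V_i$.
\item \emph{Split} a class along a partition of $[N]$. Its edges are sorted into new classes according to the blocks that contain their two endpoints.
\end{itemize}
The \emph{type} of a vertex consists of its color, if disclosed, and its degree in each class. It determines the earlier types of that vertex. The \emph{data} $\mathcal D$ is the map from vertices to types.

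\begin{proposition}\label{prop:markov}
Apply to $G^*$ a finite sequence of operations. Suppose that each operation, with its partition, and the decision to stop are functions of the data so far. Given the final data, the classes are independent, and each is generated by a uniform matching of its left and right half-edges. The pairs of vertices that have not been exposed keep their independent Poisson multiplicities.
\end{proposition}

\begin{proof}
Given its degrees, a bipartite Poisson multigraph with multiplicities $m_{vv'}$ has probability proportional to $1/\prod m_{vv'}!$. This is the law generated by a uniform matching. A split along a known partition conditions further on the degrees between each pair of blocks. Both this condition and the weight factorize over pairs of blocks. The claim follows by induction.
\end{proof}

\subsubsection{The exploration}
Fix $\Gamma\in\mathcal B(s)$ together with its sets $I$ and $U$. At any time, let $N_\tau$ be the number of vertices of type $\tau$, and let $p_\tau$ be the fraction of them that lie in $I$. Write $p_v=p_\tau$ if $v$ has type $\tau$. For a nonempty class, let $a$ and $b$ be the fractions of its edges whose left, respectively right, endpoint lies in $I$. Vertices of the same type have the same degree in the class. Hence $a$ and $b$ are the averages of $p_v$ over its left and right half-edges. Call the class \emph{settled} if
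\[
ab=0\qquad\text{or}\qquad\max\{a,b\}\le\eta .
\]

We settle an unsettled class as follows. Suppose that $a>\eta$; the other case is symmetric. \emph{Probe} the left endpoints with $p_v\ge\eta/2$, that is, ask whether they belong to $I$. They carry at least a fraction $\eta/2$ of the edges of the class. Split the class in three, according to whether the left endpoint is among these vertices and in $I$, among them and not in $I$, or not among them. The first part has $b=0$, because $I$ is independent, and the second has $a=0$. Repeat with the third part if it is unsettled. The procedure ends after $O(\log N)$ splits.

The exploration consists of \emph{stages}. Each of the first $n$ stages discloses one color. Then come $R$ rounds, each with one stage for every pair $i<j$. In the first round, this stage exposes the pair. In later rounds, it splits each class between $V_i$ and $V_j$ along the partition into types at the start of the stage. In both cases it then settles all classes between $V_i$ and $V_j$. Thus every nonempty class is settled at the end of every stage.

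With $j$ classes there are at most $(n+1)(j+1)^\Delta$ possible types, and the number of stages is bounded. The numbers of classes, types and operations are therefore $(\log N)^{O(1)}$.

After round $r$, the class of an edge determines the two colored trees of depth $r-1$ that hang from its endpoints, away from the edge. This is clear for $r=1$. If it holds for $r$, the type of a vertex determines its colored ball of radius $r$. Removing the branch described by the class of an incident edge gives the hanging tree of depth $r$, and the split in round $r+1$ records it. In particular, the final types determine the views.

\subsubsection{The stopping time}
For $p\in[0,1]$, define
\[
\psi(p)=p-\frac{1-(1-p)^k}{k},\qquad\psi_1(p)=\Bigl(p-\frac2k\Bigr)_+,\qquad\psi_0=\psi-\psi_1\ge0 .
\]
If $B$ is binomial with parameters $k$ and $p$, then $\E(B-1)_+=k\psi(p)$. The function $h=\psi_1+\varepsilon\psi_0=(1-\varepsilon)\psi_1+\varepsilon\psi$ is convex, with $h(0)=0$ and slopes in $[0,1]$. We measure the predictable part of $I$ by
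\[
\Phi=\int h\,d\mu,\qquad\text{where}\quad\mu=\frac{c}{LN}\sum_{v}\delta_{p_v}.
\]

\begin{proposition}\label{prop:stop}
For $c\ge c_0(\varepsilon)$, there is a first stage at whose end $\Phi\ge\gamma-2\varepsilon$. At that time
\begin{equation}\label{eq:stop}
\gamma-2\varepsilon\le\Phi\le\gamma-\varepsilon,
\end{equation}
and at most $4LN/(\eta c)$ vertices have been probed.
\end{proposition}

\begin{proof}
Initially $p_v=s<2/k$ for all $v$. Since $\psi(s)\le ks^2/2$ and $cs^2\le1$, we have $\Phi\le k/L<\gamma-2\varepsilon$. After the last stage, $U$ is a union of types, so
\[
\sum_vh(p_v)\ge|I\cap U|-\frac2k|U|\ge\Bigl(1-\frac2k\Bigr)sN-2\delta N .
\]
Then $\Phi\ge1-\varepsilon>\gamma-2\varepsilon$.

A stage for the pair $i<j$ changes $p_v$ only on $V_i\cup V_j$. A disclosure moves at most $\delta N$ vertices from one type to a new one. A type with $y$ vertices, $x$ of them in $I$, contributes $yh(x/y)$ to the sum, and this changes by at most $1$ when one vertex is added or removed. So each stage changes $\Phi$ by at most $2\delta c/L\le\varepsilon$, which proves \eqref{eq:stop}.

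The type of a vertex records whether it has been probed, and with which answer. Each probed vertex of $I$ thus has $p_v=1$, and $h(1)\ge1/2$. Since $\Phi\le1$, there are at most $2LN/c$ such vertices. Vertices are probed for the first time in whole types, and at least a fraction $\eta/2$ of each such type lies in $I$. This gives the last claim.
\end{proof}

Stop the exploration at this stage. Its \emph{script} consists of three items:
\begin{itemize}
\item the list of operations, each described by the names of the colors, classes and types that it involves;
\item the string of answers, newly probed vertices being taken in increasing order;
\item the final \emph{profile} $(N_\tau,p_\tau)_\tau$.
\end{itemize}
The first and third items have $\exp\{(\log N)^{O(1)}\}$ possible values. As $(\Gamma,I)$ varies, the number of scripts is therefore at most
\begin{equation}\label{eq:scripts}
\exp\{4LN/(\eta c)+o(N)\}.
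\end{equation}

Fix one of these scripts. It can be replayed on $G^*$ without reference to any set $I$, with missing answers read as ``no''. Each operation is then a function of the data, so Proposition~\ref{prop:markov} applies. If the replay ends with the type sizes $N_\tau$, let $Z$ be the number of independent sets of $G^*$ that have $p_\tau N_\tau$ vertices of each type $\tau$. Otherwise put $Z=0$. By construction,
\begin{equation}\label{eq:union}
\PP(G^*\in\mathcal B(s))\le\sum_{\text{scripts}}\E Z .
\end{equation}
The profile determines $\mu$, as well as the number of edges $m$ and the fractions $a,b$ of every class.

\subsection{Step 3: The replication inequality}

We encode $k$ sets of vertices by giving each vertex $v$ the \emph{pattern} $S_v\subseteq[k]$ of the sets that contain it. Define
\begin{gather*}
\mathsf b_p(S)=p^{|S|}(1-p)^{k-|S|},\qquad x_S=\frac1N\sum_\tau N_\tau\,\mathsf b_{p_\tau}(S),\\
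w(S,S')=\one\{S\cap S'=\emptyset\}+k^{-2}\,\one\{|S|\ge2,\ |S'|\ge2\}.
\end{gather*}
The first term of $w$ asks that all $k$ sets be independent. The second is a small bonus. It absorbs the error caused by the fact that the half-edges of one class carry different values of $p_v$. Let
\[
Z_k=\sum_{(S_v)}\ \prod_{\text{edges }vv'\text{ of }G^*}\Bigl(w(S_v,S_{v'})+\frac1N\Bigr),
\]
where the sum is over the assignments in which each pattern $S$ has frequency within $N^{-1/2}$ of $x_S$. For $a+b\le1$, put
\[
\iota(a,b)=(1-a-b)\log(1-a-b)-(1-a)\log(1-a)-(1-b)\log(1-b).
\]

\begin{proposition}\label{prop:coupling}
For each $k\ge2$ there is $\eta>0$ with the following property. Let $p,p'$ be independent random variables in $[0,1]$ with means $a,b$, where $ab=0$ or $\max\{a,b\}\le\eta$. Put $\rho=\E\,\mathsf b_p$ and $\rho'=\E\,\mathsf b_{p'}$. Then some coupling $\pi$ of $\rho$ and $\rho'$ satisfies
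\begin{equation}\label{eq:coupling}
\E_\pi\log w-D(\pi\|\rho\otimes\rho')\ge-k\,\iota(a,b).
\end{equation}
\end{proposition}

\begin{proof}
If $ab=0$, the product coupling makes both sides zero. Assume that $0<a,b\le\eta$. Below, $C$ depends only on $k$, and $\eta$ is small in terms of $k$. Put $q=\E p^2$ and $q'=\E p'^2$. Then
\[
a^2\le q\le a,\qquad\rho(|S|=1)\le ka,\qquad q\le\rho(|S|\ge2)\le Cq,
\]
and the same holds for $b$, $q'$ and $\rho'$. Define
\begin{gather*}
g(x,y)=1-\frac{(x-a)(y-b)}{(1-a)(1-b)},\\
\Theta(S,S')=g(0,0)^{k-|S|-|S'|}\,g(1,0)^{|S|}\,g(0,1)^{|S'|},\qquad\nu=w\,\Theta\cdot(\rho\otimes\rho').
\end{gather*}
We have $g\ge0$ on $[0,1]^2$ and $1/2\le\Theta\le2$. Every coupling $\pi$ satisfies $\E_\pi\log\Theta=k\,\iota(a,b)$. So \eqref{eq:coupling} is equivalent to $\sum\pi\log(\pi/\nu)\le0$. We show that $\nu$ has total mass $|\nu|$ larger than one and almost the right marginals.

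Identify $S$ with its indicator vector. Since $g(1,1)=0$, we have $\one\{S\cap S'=\emptyset\}\,\Theta=\prod_ig(S_i,S'_i)$. The function $g$ is affine in each variable, so the mean of this product under $\rho\otimes\rho'$ is $\E g(p,p')^k\ge(\E g(p,p'))^k=1$. Adding the bonus,
\begin{equation}\label{eq:mass}
|\nu|\ge1+\frac{qq'}{2k^2}.
\end{equation}

Write the row sums of $\nu$ as $\rho(S)(1+\xi(S))$ and the column sums as $\rho'(S')(1+\xi'(S'))$. Then
\[
1+\xi(S)=\E\prod_{i=1}^kg(S_i,p')+O\bigl(q'\,\one\{|S|\ge2\}\bigr).
\]
Expand the product in powers of $p'-b$. The linear term has mean zero. Each higher term contains $(p'-b)^2$ and at least two factors $S_i-a$. Hence $|\xi(S)|\le Cq'a^{(2-|S|)_+}$, and so
\[
\sum_S\rho(S)|\xi(S)|\le Cqq',\qquad\sum_S\rho(S)\xi(S)^2\le Cqq'^2 .
\]
The symmetric bounds hold for $\xi'$.

Now modify $\nu$. Subtract $\rho(S)\xi(S)$ from the entry $(S,\emptyset)$ for each $S\ne\emptyset$, and $\rho'(S')\xi'(S')$ from the entry $(\emptyset,S')$ for each $S'\neq\emptyset$. Then adjust the entry $(\emptyset,\emptyset)$ to make the total mass one, which changes it by at most $Cqq'$. The result $\pi$ has marginals $\rho$ and $\rho'$. Since $\nu(S,\emptyset)\ge\rho(S)/4$ and $\nu(\emptyset,S')\ge\rho'(S')/4$, it is nonnegative, it vanishes where $\nu$ does, and
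\[
\sum\frac{(\pi-\nu)^2}{\nu}\le C(qq'^2+q^2q')\le2C\eta\,qq'.
\]
By $\log t\le t-1$ and \eqref{eq:mass},
\[
\sum\pi\log\frac\pi\nu\le\sum\frac{(\pi-\nu)^2}{\nu}+1-|\nu|\le\Bigl(2C\eta-\frac1{2k^2}\Bigr)qq'\le0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:replicate}
Uniformly over scripts, $(\E Z)^k\le e^{o(N)}\,\E Z_k$.
\end{proposition}

\begin{proof}
By Jensen's inequality, it is enough to prove that $\E[Z\mid\mathcal D]^k\le e^{o(N)}\E[Z_k\mid\mathcal D]$ for data with the prescribed type sizes.

Fix a set with the prescribed profile. The number $Y$ of unexposed pairs of vertices inside it depends only on the profile. A class with $m$ edges has no edge inside the set with probability $\binom{m-am}{bm}/\binom m{bm}=e^{-m\iota(a,b)+O(\log N)}$. There are $(\log N)^{O(1)}$ types and classes, so Proposition~\ref{prop:markov} gives
\begin{equation}\label{eq:one}
\log\E[Z\mid\mathcal D]=\sum_\tau N_\tau H(p_\tau)-\sum_{\text{classes}}m\,\iota(a,b)-\frac{cY}N+o(N).
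\end{equation}

For $Z_k$, fix integers $N_\tau\mathsf b_{p_\tau}(S)+O(1)$ whose sum over $S$ is $N_\tau$. Keep only the assignments that have these numbers of vertices of type $\tau$ and pattern $S$. There are $\exp\{k\sum_\tau N_\tau H(p_\tau)+o(N)\}$ of them. Fix one.

Consider a nonempty class. Let $p$ and $p'$ be the values of $p_v$ at independent uniform left and right half-edges. The class is settled, so Proposition~\ref{prop:coupling} provides $\rho$, $\rho'$ and $\pi$. In the rest of this paragraph, all approximations have additive error $(\log N)^{O(1)}$. The pattern counts on the two sides are approximately $m\rho$ and $m\rho'$. Hence some nonnegative integer table that approximates $m\pi$ has exactly these counts as its margins. By Stirling's formula, the logarithm of the probability that the matching realizes this table is approximately $-mD(\pi\|\rho\otimes\rho')$. The logarithm of the resulting weight is approximately $m\E_\pi\log w$; the term $1/N$ in $Z_k$ takes care of the few edges with $w=0$. By \eqref{eq:coupling}, the class contributes at least $\exp\{-km\,\iota(a,b)-(\log N)^{O(1)}\}$ to the expected weight.

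An unexposed pair $vv'$ contributes at least
\[
\exp\Bigl\{-\frac cN\bigl(1-w(S_v,S_{v'})\bigr)\Bigr\}\ge\exp\Bigl\{-\frac cN|S_v\cap S_{v'}|\Bigr\}.
\]
Each of the $k$ sets has the prescribed profile up to $(\log N)^{O(1)}$ vertices. The product over the unexposed pairs is therefore at least $e^{-kcY/N+o(N)}$. Altogether, $\log\E[Z_k\mid\mathcal D]$ is at least $k$ times the right side of \eqref{eq:one}, up to $o(N)$.
\end{proof}

\subsection{Step 4: The first moment of the replicas}

The variable $Z_k$ depends on the script only through $(x_S)$, so its mean can be computed directly.

\begin{proposition}\label{prop:moment}
Under \eqref{eq:stop},
\[
\log\E Z_k\le-kN\Bigl[\Lambda(s)+\Bigl(\frac\gamma2-2\varepsilon\Bigr)u\Bigr]+\frac{2^kN}c+o(N).
\]
\end{proposition}

\begin{proof}
The multiplicities are independent and Poisson, so
\[
\log\E Z_k\le N\Bigl[H(x)-\frac c2\sum_{S,S'}x_Sx_{S'}(1-w(S,S'))\Bigr]+o(N).
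\]
Under $x$, each element of $[k]$ belongs to $S$ with probability $s$. Thus $H(x)=kH(s)-D(x\|\mathsf b_s)$ and $\sum x_Sx_{S'}|S\cap S'|=ks^2$. The bracket equals $-k\Lambda(s)-D(x\|\mathsf b_s)+W$, where
\[
W=\frac c2\sum_{S,S'}x_Sx_{S'}\Bigl[(|S\cap S'|-1)_++k^{-2}\one\{|S|\ge2,\ |S'|\ge2\}\Bigr].
\]
We have $x_S=\frac Lc\int\mathsf b_p(S)\,d\mu$. Put $M_i=\int\psi_i\,d\mu$. Then $\Phi=M_1+\varepsilon M_0$, so $M_1\le\gamma-\varepsilon$ and $M_0+M_1\le1/\varepsilon$.

\emph{The entropy term.} Write $D(x\|\mathsf b_s)$ as the sum of the nonnegative terms $x_S\log(x_S/\mathsf b_s(S))-x_S+\mathsf b_s(S)$, and drop those with $|S|\le1$. Using $\mathsf b_s(S)\le c^{-\beta|S|}$ and $t\log(ct)-t\ge-1/c$, we get
\[
D(x\|\mathsf b_s)\ge L\sum_{|S|\ge2}x_S(\beta|S|-1)-\frac{2^k}c .
\]
Now $\beta j-1=\gamma(j-1)+(1-\beta)(j-2)$. A binomial variable $B$ with parameters $k$ and $p$ has $\E(B-1)_+=k\psi(p)$ and $\E(B-2)_+\ge k\psi_1(p)$. Therefore
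\begin{equation}\label{eq:entropy}
D(x\|\mathsf b_s)\ge ku\,(\beta M_1+\gamma M_0)-2^k/c .
\end{equation}

\emph{The edge term.} We claim that for all $p,p'\in[0,1]$,
\begin{equation}\label{eq:psi}
\psi(pp')\le(1+4k^{-1/3})\,\psi(p)\psi(p')-\psi_0(p)\psi_0(p').
\end{equation}
Let $\theta=k^{-2/3}$, and note that $\psi(\theta)\ge\theta-1/k\ge\theta/2$. If $p\ge\theta$, convexity gives
\[
\psi(pp')\le p\,\psi(p')=(\psi_1(p)+2/k)\,\psi(p')\le\bigl(\psi_1(p)+4k^{-1/3}\psi(p)\bigr)\psi(p'),
\]
which implies \eqref{eq:psi}. The case $p'\ge\theta$ is symmetric. Finally, $\psi(p)/p^2$ is nonincreasing, because $\psi(0)=\psi'(0)=0$ and $\psi''$ is nonincreasing. So $p^2\le2\theta\psi(p)$ for $p\le\theta$. If $p,p'\le\theta$, this gives $\psi(pp')\le kp^2p'^2/2\le2k^{-1/3}\psi(p)\psi(p')$, and the claim is proved.

Under $\mathsf b_p\otimes\mathsf b_{p'}$, the size of $S\cap S'$ is binomial with parameters $k$ and $pp'$. Also $\mathsf b_p(|S|\ge2)\le k\psi(p)$. By \eqref{eq:psi} and $3k^{-1/3}\le\varepsilon^3$,
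\begin{equation}\label{eq:energy}
W\le\frac{ku}2\Bigl[\iint\psi(pp')\,d\mu\,d\mu+\frac{(M_0+M_1)^2}k\Bigr]\le ku\Bigl[\frac{M_1^2}2+M_0M_1+\varepsilon\Bigr].
\end{equation}

Since $M_1\le\gamma-\varepsilon$ and $\beta-\gamma/2=1/2$,
\[
M_1\Bigl(\beta-\frac{M_1}2\Bigr)+M_0(\gamma-M_1)\ge\frac{M_1}2+\varepsilon M_0\ge\frac\Phi2\ge\frac\gamma2-\varepsilon .
\]
Together with \eqref{eq:entropy} and \eqref{eq:energy}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
By \eqref{eq:scripts}, \eqref{eq:union} and Propositions~\ref{prop:replicate} and~\ref{prop:moment},
\[
\log\PP(G^*\in\mathcal B(s))\le-N\Bigl[\Lambda(s)+\Bigl(\beta-\frac12-2\varepsilon\Bigr)u-\frac{2^k}{kc}-\frac{4L}{\eta c}\Bigr]+o(N).
\]
The constants $k$ and $\eta$ depend only on $\varepsilon$. For $c\ge c_0(\varepsilon)$, the last two fractions therefore add up to at most $\varepsilon u$.
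\end{proof}

\subsection{Step 5: An algorithm that attains the rate}

The algorithm runs the greedy exploration in rounds, as in \cite{LW}, and finishes with the degree test of \cite{Kucera}. Guessing part of a hidden set in order to amplify the rest is an idea of \cite{AKS}.

Let $s\in[L/c,2/3]$, and define
\[
r=\begin{cases}\lfloor L\rfloor,&\text{if }cs<L^{3/2},\\[2pt] \bigl\lceil\bigl(\log\frac{L^{3/2}}{cs^2}\bigr)_+\bigr\rceil,&\text{if }cs\ge L^{3/2}.\end{cases}
\]
For large $c$, in both cases,
\begin{equation}\label{eq:r}
r\le L\le cs,\qquad se^r\le L^{3/2},\qquad r=(2\beta-1)_+L+O(\log L).
\end{equation}
Using its label, each vertex takes the \emph{mark} $j\in\{0,\dots,r-1\}$ with probability $e^j/c$, and is otherwise unmarked. The total probability of a mark is $\bar q\le0.6\,e^r/c$. Put
\[
\lambda=\frac{(1-\bar q)e^{-r}}{1-r/c}\le2e^{-r},\qquad d=c(1-s)\lambda .
\]
The algorithm $A$ proceeds as follows.
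\begin{enumerate}
\item For $j=0,\dots,r-1$, let $J_j$ be the set of vertices with mark $j$ and no neighbor in $J_0\cup\dots\cup J_{j-1}$.
\item Let $C$ be the set of vertices with no neighbor in $J=\bigcup_jJ_j$.
\item Let $C'$ be the set of vertices of $C$ with at most $d+cs/4$ neighbors in $C$.
\item Output the vertices of $C'$ with no neighbor in $C'$.
\end{enumerate}
It has radius at most $r+3$, and its output is always independent.

\begin{proposition}\label{prop:attain}
Uniformly in $s\in[L/c,2/3]$, for every set $I$ of size $\ell=\lceil sN\rceil$,
\[
\PP\bigl(|A(G)\triangle I|\le c^{-3}N\bigm|I\text{ is independent}\bigr)\ge\exp\bigl\{-N\bigl[(\beta-\tfrac12)_+u+o(u)\bigr]\bigr\}.
\]
\end{proposition}

\begin{proof}
First require that each mark be carried by exactly $t=\lfloor N/c\rfloor$ vertices of $I$. Since $\ell!/(\ell-rt)!\ge(\ell/e)^{rt}$ and $t!\le t^t$, this has probability at least
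\[
e^{-2\bar q\ell}\prod_{j<r}(se^{j-1})^t=\exp\Bigl\{-\frac Nc\Bigl[\beta Lr-\frac{r^2}2+O(L^{3/2})\Bigr]\Bigr\}.
\]
By \eqref{eq:r}, this is the claimed bound. It remains to show that the other requirements cost only $o(u)$.

Next require that every marked vertex outside $I$ have a neighbor in $I$ with a smaller mark. The vertices outside $I$ violate this independently, each with probability tending to $\sum_{j<r}(e^j/c)e^{-j}=r/c$. The cost is therefore $O(L/c)$. On both events, induction on $j$ shows that $J$ is the set of marked vertices of $I$, so $I\subseteq C$. Given both events, the vertices outside $I$ belong to $C$ independently, each with probability tending to $\lambda$.

If $cs<L^{3/2}$, then $\lambda\le2e/c$. At a further cost $O(1/c)$ we have $C=I$, and then $A(G)=I$.

Suppose that $cs\ge L^{3/2}$. The edges inside $C\setminus I$, and those between $C\setminus I$ and $I\setminus J$, have not been examined. The number of neighbors in $C$ is zero for a vertex of $J$. It is asymptotically Poisson with mean $d$ for a vertex of $I\setminus J$, and with mean $d+cs-r\ge d+cs/2$ for a vertex of $C\setminus I$. The choice of $r$ gives $d+cs\le3(cs)^2/L^{3/2}$. By Bernstein's inequality, these Poisson variables fall on the wrong side of $d+cs/4$ with probability at most $e^{-L^{3/2}/96}$. Hence $\E|C'\triangle I|\le c^{-5}N$ for large $c$, and $|C'\triangle I|\le2c^{-5}N$ with probability at least $1/2$. Each vertex of $C'$ has at most $3c$ neighbors in $C$. On this event $|A(G)\triangle I|\le2(3c+1)c^{-5}N\le c^{-3}N$.
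\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:main}]
Multiply the bound of Proposition~\ref{prop:attain} by the probability that $I$ is independent, and sum over $I$. A given output is within distance $c^{-3}N$ of at most $e^{NH(c^{-3})}$ sets, and $H(c^{-3})=o(u)$. Therefore
\[
\limsup_N-\frac1N\log\PP(A\text{ reaches }s-c^{-3})\le\Lambda(s)+(\beta-\tfrac12)_+u+o(u).
\]
Replacing $s$ by $s+c^{-3}$ changes the first two terms on the right by $O(c^{-2})$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{19}

\bibitem[{Alon et~al.(1998)}]{AKS}
N.~Alon, M.~Krivelevich and B.~Sudakov.
Finding a large hidden clique in a random graph.
\emph{Random Structures Algorithms} \textbf{13}, 457--466 (1998).

\bibitem[{Bermolen et~al.(2020)}]{BGJM}
P.~Bermolen, V.~Goicoechea, M.~Jonckheere and E.~Mordecki.
Large deviation principle for the greedy exploration algorithm over Erd\"os-R\'enyi graphs.
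arXiv:2007.04753 (2020).

\bibitem[{Bolthausen(2014)}]{Bolthausen}
E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model.
\emph{Comm. Math. Phys.} \textbf{325}, 333--366 (2014).

\bibitem[{Bordenave and Caputo(2015)}]{BC}
C.~Bordenave and P.~Caputo.
Large deviations of empirical neighborhood distribution in sparse random graphs.
\emph{Probab. Theory Related Fields} \textbf{163}, 149--222 (2015).

\bibitem[{Coja-Oghlan and Efthymiou(2015)}]{CE}
A.~Coja-Oghlan and C.~Efthymiou.
On independent sets in random graphs.
\emph{Random Structures Algorithms} \textbf{47}, 436--486 (2015).

\bibitem[{Dembo and Zeitouni(1998)}]{DZ}
A.~Dembo and O.~Zeitouni.
\emph{Large deviations techniques and applications}.
Springer, second edition (1998).

\bibitem[{Deshpande and Montanari(2015)}]{DM}
Y.~Deshpande and A.~Montanari.
Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time.
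\emph{Found. Comput. Math.} \textbf{15}, 1069--1128 (2015).

\bibitem[{Frieze(1990)}]{Frieze}
A.~M. Frieze.
On the independence number of random graphs.
\emph{Discrete Math.} \textbf{81}, 171--175 (1990).

\bibitem[{Gamarnik et~al.(2025)}]{GKW}
D.~Gamarnik, E.~C. K{\i}z{\i}lda\u{g} and L.~Warnke.
Optimal hardness of online algorithms for large independent sets.
arXiv:2504.11450 (2025).

\bibitem[{Gamarnik and Sudan(2017)}]{GS}
D.~Gamarnik and M.~Sudan.
Limits of local algorithms over sparse random graphs.
\emph{Ann. Probab.} \textbf{45}, 2353--2376 (2017).

\bibitem[{Huang and Sellke(2025)}]{HS}
B.~Huang and M.~Sellke.
Strong low degree hardness for stable local optima in spin glasses.
arXiv:2501.06427 (2025).

\bibitem[{Kolesnik(2020)}]{Kolesnik}
B.~Kolesnik.
Large deviations of the greedy independent set algorithm on sparse random graphs.
arXiv:2011.04613 (2020).

\bibitem[{Ku\v{c}era(1995)}]{Kucera}
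L.~Ku\v{c}era.
Expected complexity of graph partitioning problems.
\emph{Discrete Appl. Math.} \textbf{57}, 193--212 (1995).

\bibitem[{Lauer and Wormald(2007)}]{LW}
J.~Lauer and N.~Wormald.
Large independent sets in regular graphs of large girth.
\emph{J. Combin. Theory Ser. B} \textbf{97}, 999--1009 (2007).

\bibitem[{Montanari and Zecchina(2002)}]{MZ}
A.~Montanari and R.~Zecchina.
Optimizing searches via rare events.
\emph{Phys. Rev. Lett.} \textbf{88}, 178701 (2002).

\bibitem[{Pittel(1982)}]{Pittel}
B.~Pittel.
On the probable behaviour of some algorithms for finding the stability number of a graph.
\emph{Math. Proc. Cambridge Philos. Soc.} \textbf{92}, 511--526 (1982).

\bibitem[{Rahman and Vir\'ag(2017)}]{RV}
M.~Rahman and B.~Vir\'ag.
Local algorithms for independent sets are half-optimal.
\emph{Ann. Probab.} \textbf{45}, 1543--1577 (2017).

\bibitem[{Subag(2018)}]{Subag}
E.~Subag.
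Free energy landscapes in spherical spin glasses.
arXiv:1804.10576 (2018).

\bibitem[{Wein(2020)}]{Wein}
A.~S. Wein.
Optimal low-degree hardness of maximum independent set.
arXiv:2010.06563 (2020).

\end{thebibliography}

\end{document}
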